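\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\Hel}{\mathscr{H}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\renewcommand{\thelem}{B\arabic{lem}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal Finite-Sample Regret for Regularized\\ Quantum Tomography with Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tuning of weighted $\ell_2$-regularized regression for quantum state tomography. Mu, Qi, Petersen and Shi proved that a data-driven regularization gain converges to the optimal one, for a fixed informationally complete measurement and with the true, state-dependent weights. We first construct an estimate from the data alone whose risk is at most $R^\star+C(1+R^\star/\lambda)$. Here $R^\star$ is the risk of an oracle that knows both the weights and the best gain, $\lambda$ is the smallest variance of an outcome count, and $C$ is an absolute constant. The bound holds in every dimension and for every measurement, complete or not, once $\lambda$ exceeds a multiple of the logarithm of the number $M$ of outcomes. Next, we show that no estimate improves the order of either term of this regret, and that our gains retain the known asymptotic limit. Finally, we remove the condition on $\lambda$ under Hellinger loss. The best possible guarantee then has order $R^\star\log(eM/R^\star)$ for $R^\star\ge2$.
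\end{abstract}

\section{Introduction}
Quantum state tomography recovers a density matrix from measurements on identically prepared systems. The outcome probabilities are linear in the state, so least squares is a natural and inexpensive method, and its accuracy has been studied in detail \cite{qi,guta}. The observed frequencies have unequal variances, which calls for weighting. There are also many parameters, which calls for regularization.

Mu, Qi, Petersen and Shi \cite{mu} combined the two, and related estimates have since been developed for detector tomography \cite{xiao}. The main result of \cite{mu}, its Theorem 4, says that the gain minimizing an unbiased risk estimate has the same limit as the gain minimizing the risk. It assumes a fixed complete measurement and uses weights computed from the unknown state. It also concerns the gain, and does not bound the risk of the estimate into which the random gain is substituted.

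More is known about tuning when the weights are given. In fixed dimension, the limits of hyperparameter estimators are found in \cite{mcl}, and the second-order error of the tuned estimate under white Gaussian noise in \cite{ju}. In arbitrary dimension, Kneip \cite{kneip} obtained regret $O(1+\sqrt{R^\star})$ for ordered smoothers, and Bellec and Yang \cite{by} obtained regret $O(1)$ under white Gaussian noise of unit variance. Heteroscedastic Gaussian noise is treated in \cite{ds}. These oracle inequalities compare with estimates that the statistician can compute. In tomography, the competing estimates and the loss both depend on the unknown state, and estimated weights are correlated with the noise. The effect of estimating weights has classically been studied by expansions in fixed dimension \cite{cwr}.

In this paper we determine the joint cost of not knowing the weights and the gain. The results are as follows.
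\begin{itemize}
\item For any measurement, an explicit estimate has regret $O(1+R^\star/\lambda)$ in the risk of \cite{mu}, provided $\lambda\ge C_0\log(eM)$. The constants do not depend on the dimension, the measurement or the state. For a fixed measurement, its gains converge to the optimal gain of \cite{mu} and are asymptotically normal, with no need for completeness or known weights.
\item The order $1+R^\star/\lambda$ is minimax optimal. In particular, the constant regret of the Gaussian theory is unattainable in tomography.
\item With no condition on the counts, the oracle can be matched in Hellinger loss up to a factor $\log(eM/R^\star)$, and this factor is necessary.
\end{itemize}

Section \ref{s2} describes the model and the earlier theorem. Section \ref{s3} constructs the estimate and bounds its risk. Section \ref{s4} gives the lower bound and treats small counts. Section \ref{s5} contains an example and Section \ref{s6} concludes. The proofs are in Appendix A and the technical lemmas in Appendix B.

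\section{Problem Definition and Preliminaries}\label{s2}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_B^2=x^\top Bx$, and $\dg(B)$ for the vector of diagonal entries of $B$.

\subsection{The Regression Model}
Let $\{\mathsf E_m\}_{m=1}^M$ be a positive operator-valued measurement (POVM) on $\mathbb C^d$. Expand the state as $\rho=\mathsf I/d+\sum_i\alpha_i\mathsf B_i$ in an orthonormal basis of the traceless Hermitian matrices. The probabilities $p_m=\tr(\mathsf E_m\rho)$ satisfy
\[
p=p^0+K\alpha,\qquad p^0_m=\tr(\mathsf E_m)/d,\qquad K_{mi}=\tr(\mathsf E_m\mathsf B_i).
\]
This is the unconstrained model of \cite[Section 4]{mu}, where regularized regression for $\alpha$ is shown to be equivalent to trace-constrained regularized regression for $\rho$. As in that paper, each outcome is tested on $n$ separate copies. The data are thus independent Bernoulli variables $b_l^{(m)}$, $1\le l\le n$, with means $p_m$. Put $N_m=\sum_l b_l^{(m)}$, $\wh p_m=N_m/n$ and $q_m=1-p_m$. We assume $0<p_m<1$, so that the weights are defined, and set
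\[
W=\diag\Big(\frac{n}{p_mq_m}\Big),\qquad \lambda_m=np_mq_m,\qquad \lambda=\min_m\lambda_m .
\]
The risk of an estimate $\widetilde\alpha$ is that of \cite{mu}:
\begin{equation}\label{risk}
R(\widetilde\alpha)=\E\|K(\widetilde\alpha-\alpha)\|_W^2 .
\end{equation}
The component of $\alpha$ in $\ker K$ affects neither the data nor the risk, and regularization estimates it by zero. We therefore use orthonormal coordinates on the row space of $K$. From now on $K$ is $M\times k$ with full column rank $k\ge1$. The POVM is complete exactly when $k=d^2-1$.

\subsection{The Oracle}
For $\gamma\in[0,\infty]$, the regularized weighted least squares estimate is
\[
\wh\alpha^{\rm RWLS}_\gamma=(K^\top WK+\gamma I)^{-1}K^\top W(\wh p-p^0),
\]
where the inverse is zero at $\gamma=\infty$. Let $\gamma_R$ minimize its risk and let
\[
R^\star=\min_{\gamma\in[0,\infty]}R(\wh\alpha^{\rm RWLS}_\gamma).
\]
Taking $\gamma=0$ gives $R^\star\le k\le M$. The \emph{regret} of $\widetilde\alpha$ is $R(\widetilde\alpha)-R^\star$.

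For $y\in(0,1)^M$ let $\Sigma(y)=K^\top\diag\big(1/(y_m(1-y_m))\big)K$. Theorem 4 of \cite{mu} concerns a fixed complete POVM and a fixed $\alpha\neq0$. It states that $\gamma_R$, and the minimizer of an unbiased risk estimate built from the true $W$, both converge to
\begin{equation}\label{gstar}
\gamma^\star=\frac{\tr(\Sigma(p)^{-1})}{\alpha^\top\Sigma(p)^{-1}\alpha}.
\end{equation}
The former converges at rate $1/n$. The latter converges almost surely and is asymptotically normal at rate $1/\sqrt n$. (The displayed definition of $\Sigma$ in \cite{mu} omits the inversion of the variances; its proof uses the form above.)

\section{Regularized Regression with Estimated Weights}\label{s3}
\subsection{The Weights}
Substituting $\wh p$ into $W$ gives each weighted residual a nonzero mean, and these means can accumulate over the outcomes. For Poisson counts, Mighell \cite{mighell} removed this bias by adding one to the counts. We use a binomial version, arranged so that the variance of the weighted residual can also be estimated very accurately. For $n\ge4$ define
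\[
y_m=\frac1n\Big(1+\sum_{l=1}^{n-2}b_l^{(m)}\Big),\qquad \wh W=\diag\Big(\frac n{y_m(1-y_m)}\Big).
\]
Let $\wh V$ be diagonal with
\[
\wh V_m=\frac{n^3}{n-1}\Big(\frac1{N_m-1}+\frac1{n-N_m-1}\Big)\quad\text{if }2\le N_m\le n-2,
\]
and $\wh V_m=0$ otherwise.

\begin{prop}\label{p1}
Let $\eta_m=W_m^{-1/2}\wh W_m(y_m-p_m)$ and $s_m=\wh V_m/W_m$. If $\lambda\ge1$, then
\[
|\E\eta_m|+|\E(\eta_m^2-s_m)|\le Ce^{-c\lambda}.
\]
\end{prop}

\subsection{The Tuned Estimate}
Put $z=y-p^0$ and
\begin{gather*}
U_\gamma=(K^\top\wh WK+\gamma I)^{-1}K^\top\wh W,\qquad \wh\alpha_\gamma=U_\gamma z,\\
\mathscr C(\gamma)=\|z-K\wh\alpha_\gamma\|_{\wh W}^2+2\tr\big((K^\top\wh WK+\gamma I)^{-1}K^\top\wh VK\big).
\end{gather*}
Two gains are chosen by one-dimensional searches over $[0,\infty]$:
\begin{equation}\label{gains}
\wh\gamma_1\in\argmin_\gamma\mathscr C(\gamma),\qquad
\wh\gamma_2\in\argmin_\gamma\Big\{\mathscr C(\gamma)-\tfrac14\|K(\wh\alpha_\gamma-\wh\alpha_{\wh\gamma_1})\|_{\wh W}^2\Big\}.
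\end{equation}
This is a variant of the two-step greedy $Q$-aggregation of Dai, Rigollet and Zhang \cite{drz}. With $T=\diag(1-2y_m)/n$, our estimate is
\begin{equation}\label{est}
\wh\alpha=\frac12\sum_{i=1}^2\big(\wh\alpha_{\wh\gamma_i}-\mathbf b_{\wh\gamma_i}\big),\qquad
\mathbf b_\gamma=U_0T\dg\big((KU_\gamma)^2\big)+U_\gamma T\dg(KU_\gamma).
\end{equation}
The correlation between $\wh W$ and the noise interacts with the regularization bias and contributes a term of size $O(R^\star/\sqrt\lambda)$ to the risk. The correction $\mathbf b_\gamma$ cancels it. If a physical state is required, let $\wh\rho$ be a density matrix whose probability vector is closest to $p^0+K\wh\alpha$ in the norm $\|\cdot\|_{\wh W}$.

The following is the main result.

\begin{thm}\label{t1}
There are absolute constants $C_0,C$ such that, for every dimension, POVM, state and sample size with $\lambda\ge C_0\log(eM)$,
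\begin{equation}\label{main}
R(\wh\alpha)\le R^\star+C\Big(1+\frac{R^\star}{\lambda}\Big).
\end{equation}
The same bound holds for $\wh\rho$.
\end{thm}

\begin{rem}
Along any sequence of problems with $\lambda\ge C_0\log(eM)$ and $R^\star\to\infty$, we obtain $\limsup R(\wh\alpha)/R^\star\le1$. There is no assumption on the rank or conditioning of the measurement, or on the ratio of the largest weight to the smallest. The maximally mixed state, for which \eqref{gstar} is undefined, is covered by Theorem \ref{t1}.
\end{rem}

\subsection{Asymptotically Optimal Gains}
In the regime of \cite{mu} the gains \eqref{gains} have the optimal limit, and the regret vanishes. Since $\wh\alpha_0$ is a function of $y$ alone, we may define
\[
g(y)=\frac{\tr(\Sigma(y)^{-1})}{\wh\alpha_0(y)^\top\Sigma(y)^{-1}\wh\alpha_0(y)} .
\]
If $K\alpha\ne0$, then $g$ is smooth near $p$ and $g(p)=\gamma^\star$.

\begin{thm}\label{t2}
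Fix any POVM and any state with $K\alpha\ne0$, and let $n\to\infty$. For $i=1,2$, we have $\wh\gamma_i\to\gamma^\star$ almost surely and
\[
\sqrt n(\wh\gamma_i-\gamma^\star)\to\mathscr N\Big(0,\sum_mp_mq_m\big(\partial_mg(p)\big)^2\Big)
\]
in distribution. Moreover, $R(\wh\alpha)-R^\star=O(1/n)$.
\end{thm}
The limiting variance includes the fluctuation of the weights, so in general it differs from the one in \cite{mu}.

\section{Fundamental Limits}\label{s4}
\subsection{Optimality of the Regret}
Both terms of the regret in \eqref{main} are necessary.

\begin{thm}\label{t3}
For every integer $r\ge1$ and real $\lambda_0\ge1$, there are a POVM with $M\le2r+1$ outcomes and a sample size $n$ such that every estimate $\widetilde\alpha$ satisfies
\[
\sup_{\rho:\ R^\star\le r,\ \lambda\ge\lambda_0}\big(R(\widetilde\alpha)-R^\star\big)\ge\frac1{600}\Big(1+\frac r{\lambda_0}\Big).
\]
\end{thm}
For $\lambda_0\ge C_0\log(e(2r+1))$ these problems satisfy the hypothesis of Theorem \ref{t1}, and the two bounds match up to a constant. The optimality is in the worst case over POVMs; a particular POVM may allow a smaller regret.

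\subsection{Small Counts}
A very small $p_m$ gives the oracle a very large weight, which can reveal more about the state than the data do. To describe what remains possible, we use the Hellinger loss
\[
\Hel(f,p)^2=n\sum_m\Big[\big(\sqrt{f_m}-\sqrt{p_m}\big)^2+\big(\sqrt{1-f_m}-\sqrt{1-p_m}\big)^2\Big],\qquad f\in[0,1]^M.
\]
It satisfies $\Hel(f,p)^2\le\|f-p\|_W^2$, and the ratio of the two sides tends to $1/4$ as $f\to p$.

\begin{thm}\label{t4}
(i) For every POVM and every $n\ge1$ there is a state-valued estimate whose probability vector $\widetilde p$ satisfies, for every state,
\[
\E\Hel(\widetilde p,p)^2\le Cr\log(eM/r),\qquad r=\max\{1,\lceil R^\star\rceil\}.
\]
(ii) For all integers $r\ge1$ and $B\ge3$ there are a POVM with $M=rB$ outcomes and a sample size $n$ such that every $[0,1]^M$-valued estimate $\widetilde p$ satisfies
\[
\sup_{\rho:\ R^\star\le r+1}\E\Hel(\widetilde p,p)^2\ge\frac r{60}\log(M/r).
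\]
\end{thm}

\begin{rem}
Clipping to $[0,1]^M$ reduces the loss in \eqref{risk}, so (ii) also holds for $R$. Hence no bound of the form $R\le C(1+R^\star)$ is possible without a condition on the counts.
\end{rem}

\begin{rem}
Part (i) rests on Lemma \ref{lsparse}: a state with oracle risk at most $r$ is well approximated using only $O(r)$ rows of $K$. We select these rows by robust tests, in the manner of Birg\'e \cite{birge}. Unlike \eqref{est}, this involves a search over subsets and is not computationally efficient.
\end{rem}

\section{An Example}\label{s5}
Let $d$ be a power of two and $k=d^2-1$. Take the POVM $\{(\mathsf I\pm\mathsf P_j)/(2k)\}$, where the $\mathsf P_j$ are the nonidentity Pauli matrices. Suppose that $x_j=\tr(\rho\mathsf P_j)$ satisfies $|x_j|\le1/2$ for all $j$, as it does for an equal mixture of any state with $\mathsf I/d$. Then $\lambda\ge n/(8k)$, so Theorem \ref{t1} applies from $n$ of order $d^2\log d$ onwards. Since $\sum_jx_j^2\le d-1$, the choice $\gamma=\infty$ gives
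\[
R^\star\le\sum_j\frac{2nx_j^2}{k(1-x_j^2)}\le\frac{8n}{3(d+1)}.
\]
Unregularized regression with the true weights has risk $d^2-1$. Thus the theorem covers the range $d^2\log d\ll n\ll d^3$, where regularization reduces the order of the risk. For a fixed $\alpha\ne0$ and $n\to\infty$, the reduction is only $O(1/n)$.

\section{Conclusions}\label{s6}
The optimally weighted and optimally regularized regression can be matched from the data with regret of order $1+R^\star/\lambda$, and this order is optimal. When counts may be arbitrarily small, the cost in Hellinger loss is a logarithmic factor. We have not optimized the constants. We also leave open whether \eqref{main} can be attained for $1\le\lambda<C_0\log(eM)$, and its analogue for multinomial sampling.

\appendix
\section*{Appendix A}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
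\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{p1}}
Drop the index $m$ except on $\lambda_m$, and let $\phi(b)=(1-b)/(1-y)-b/y$. Then $\eta=\sqrt{\lambda_m}\,\phi(p)$. The binomial formula gives $\E(p/y)=\frac n{n-1}(1-q^{n-1})$, and similarly for $q/(1-y)$. Hence
\[
\E\eta=\sqrt{\lambda_m}\,\frac n{n-1}\big(q^{n-1}-p^{n-1}\big)=O(e^{-c\lambda_m}).
\]
The function $\phi$ is affine, and $b_{n-1},b_n,y$ are independent. So $\E\eta^2=\lambda_m\E[\phi(b_{n-1})\phi(b_n)]$. Given $N$, the sum $b_{n-1}+b_n$ equals $2,1,0$ with probabilities
\[
\frac{N(N-1)}{n(n-1)},\qquad\frac{2N(n-N)}{n(n-1)},\qquad\frac{(n-N)(n-N-1)}{n(n-1)},
\]
and then $ny=N-1,N,N+1$ respectively. For $2\le N\le n-2$ this yields
\[
\E[\phi(b_{n-1})\phi(b_n)\mid N]=\frac n{n-1}\Big(\frac N{N-1}-2+\frac{n-N}{n-N-1}\Big)=\frac s{\lambda_m}.
\]
For the other values of $N$, the terms of probability zero are omitted and the rest are bounded. These values have probability at most $Ce^{-c\lambda_m}$, which proves the claim. \hfill$\square$

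\subsection{Proof of Theorem \ref{t1}}
We use a small number $a>0$, fixed at the end of Step 3. Until then no constant $C$ or $O(\cdot)$ depends on $a$. The constant $C_0$ is chosen last.

\paragraph{Step 1: Normalization.}
Put $\eps=\lambda^{-1/2}$, $X=W^{1/2}K$, $\mu=X\alpha$ and $\xi=W^{1/2}(y-p)$. Introduce the diagonal matrices
\[
D=W^{-1}\wh W,\quad\Delta=I-D,\quad s=\diag(s_m),\quad
\tau=\diag\Big(\frac{1-2p_m}{\sqrt{\lambda_m}}\Big),\quad\wh\tau=\diag\Big(\frac{1-2y_m}{\sqrt{\lambda_m}}\Big).
\]
Then $\eta=D\xi$, $\|\tau\|,\|\wh\tau\|\le\eps$ and $\wh\tau_m-\tau_m=-2\xi_m/n$. Define
\begin{gather*}
S_\gamma=X(X^\top X+\gamma I)^{-1}X^\top,\qquad G_\gamma=X(X^\top DX+\gamma I)^{-1}X^\top,\qquad H_\gamma=G_\gamma D,\\
\beta_\gamma=(I-S_\gamma)\mu,\qquad v_\gamma=S_\gamma\eta-\beta_\gamma,\qquad u_\gamma=X(\wh\alpha_\gamma-\alpha).
\end{gather*}
The vector $W^{1/2}(\wh p-p)$ has mean zero and identity covariance, so
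\begin{equation}\label{orisk}
R(\wh\alpha_\gamma^{\rm RWLS})=\|\beta_\gamma\|^2+\|S_\gamma\|_F^2.
\end{equation}
The subscripts $*,1,2$ denote evaluation at $\gamma_R,\wh\gamma_1,\wh\gamma_2$. The normalized correction and its deterministic counterpart are
\[
\wh\zeta_\gamma=X\mathbf b_\gamma=H_0\wh\tau\dg(H_\gamma^2)+H_\gamma\wh\tau\dg(H_\gamma),\qquad
\zeta=S_0\tau\dg(S_*^2)+S_*\tau\dg(S_*).
\]
With $\bar u=(u_1+u_2)/2$ and $\bar\zeta=(\wh\zeta_1+\wh\zeta_2)/2$, the loss of $\wh\alpha$ is $\|\wh u\|^2$, where $\wh u=\bar u-\bar\zeta$. Finally, let
\[
A_\gamma=S_\gamma-S_*,\quad w_\gamma=v_\gamma-v_*=A_\gamma(\eta+\mu),\quad
\delta_\gamma^2=\|A_\gamma\|_F^2+\|A_\gamma\mu\|^2,\quad\ell_\gamma=\delta_\gamma+\|A_\gamma\eta\|.
\]
The normal equations and the resolvent identity give
\begin{gather}
u_\gamma-v_\gamma=S_\gamma\Delta u_\gamma=G_\gamma\Delta v_\gamma,\qquad
G_\gamma-S_\gamma=S_\gamma\Delta G_\gamma=G_\gamma\Delta S_\gamma,\label{id1}\\
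G_\gamma-G_*=(I+G_\gamma\Delta)A_\gamma(I+\Delta G_*),\qquad
H_\gamma-S_\gamma=-G_\gamma\Delta(I-S_\gamma).\label{id2}
\end{gather}

We have $\mathscr C(\gamma)=\|\xi\|_D^2+\|u_\gamma\|_D^2-2F_\gamma$ with $F_\gamma=\eta^\top u_\gamma-\tr(sG_\gamma)$. Comparing both minimizers in \eqref{gains} with $\gamma_R$ gives
\[
\tfrac12\big(\mathscr C(\wh\gamma_1)+\mathscr C(\wh\gamma_2)\big)-\tfrac14\|u_1-u_2\|_D^2
\le\mathscr C(\gamma_R)-\tfrac18\|u_1-u_*\|_D^2-\tfrac18\|u_1-u_2\|_D^2 .
\]
The left side equals $\|\xi\|_D^2+\|\bar u\|_D^2-F_1-F_2$. By the triangle inequality,
\begin{equation}\label{offset}
\|\bar u\|_D^2-\|u_*\|_D^2\le\sum_{i=1}^2\Big(F_i-F_*-\tfrac1{24}\|u_i-u_*\|_D^2\Big).
\end{equation}

\paragraph{Step 2: Perturbation at the oracle gain.}
Let $\Omega=\{|\xi_m|\le a\sqrt{\lambda_m}\text{ for all }m\}$, and let $\E'$ be expectation conditional on $\Omega$. The data of different outcomes remain independent under $\E'$. By Lemma \ref{lmom}, $\eps\le a$, and on $\Omega$ we have $\|\Delta\|\le\min\{Ca,1/2\}$, $\|s\|\le2$ and hence $\|G_\gamma\|\le2$.

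For a deterministic matrix $B$ and vector $f$,
\begin{equation}\label{dec}
\E'\|\Delta(B\eta+f)\|^2+\E'\|\Delta B\|_F^2\le C\eps^2(\|B\|_F^2+\|f\|^2).
\end{equation}
To see this, write $(B\eta+f)_m$ as $B_{mm}\eta_m$ plus a remainder independent of $\Delta_m$. The remainder has second moment at most $C(\sum_lB_{ml}^2+f_m^2)$, since $\|\E'\eta\|\le1$. Also $\E'[\Delta_m^2(1+\eta_m^2)]\le C\eps^2$ by Lemma \ref{lmom}.

Define
\[
Z=\eps\big(1+\sqrt{R^\star}+\|v_*\|\big)+\|\Delta v_*\|+\|\Delta S_*v_*\|+\|\Delta S_*\eta\|+\|\Delta S_*\|_F+\eps^{-1}\|\wh\zeta_*-\zeta\|.
\]
We claim that
\begin{equation}\label{Z}
\E'Z^2\le C\eps^2(1+R^\star).
\end{equation}
For all terms but the last, use \eqref{orisk}, \eqref{dec} and $\E'\|v_*\|^2\le CR^\star$. The difference $\wh\zeta_*-\zeta$ is the sum, over $(\gamma,j)=(0,2)$ and $(\gamma_R,1)$, of
\[
H_\gamma\wh\tau\dg(H_*^j-S_*^j)+H_\gamma(\wh\tau-\tau)\dg(S_*^j)-G_\gamma\Delta(I-S_\gamma)\tau\dg(S_*^j).
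\]
Each of these three terms has second moment at most $C\eps^4R^\star$. For the first, \eqref{id1} and \eqref{id2} give $\|H_*^j-S_*^j\|_F\le C\|\Delta S_*\|_F$. For the second, $|\wh\tau_m-\tau_m|\le\eps^2|\xi_m|$. For the third, apply \eqref{dec} with $B=0$. This proves \eqref{Z}.

\paragraph{Step 3: Perturbation along the path.}
In this step we work on $\Omega$, and all bounds hold simultaneously for all $\gamma$. By \eqref{id1}, $\|u_*-v_*\|+\|\Delta u_*\|\le CZ$ and
\[
u_\gamma-u_*=w_\gamma+S_\gamma\Delta(u_\gamma-u_*)+A_\gamma\Delta u_*.
\]
We also have $\|w_\gamma\|\le\ell_\gamma$, $\|A_\gamma\|\le1$, $\|\Delta G_\gamma\|_F\le2\|\Delta S_\gamma\|_F$ and $\|\wh\zeta_\gamma\|\le C\eps\|S_\gamma\|_F$. Writing $S_\gamma=S_*+A_\gamma$ and using \eqref{id2}, we obtain
\begin{equation}\label{path}
\begin{gathered}
\|u_\gamma-u_*\|\le C(\ell_\gamma+Z),\qquad\|G_\gamma-G_*\|_F\le C\ell_\gamma,\\
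\|u_\gamma-u_*-w_\gamma\|+\|\Delta u_\gamma\|+\|\Delta G_\gamma\|_F+\|\wh\zeta_\gamma\|\le C(a\ell_\gamma+Z).
\end{gathered}
\end{equation}
Put $\mathcal E_\gamma=a\ell_\gamma^2+Z\ell_\gamma+Z^2$ and $\mathcal E=\mathcal E_1+\mathcal E_2$, and let
\[
F_\gamma^0=\eta^\top A_\gamma\eta-\tr(sA_\gamma)+\eta^\top A_\gamma\mu.
\]
By \eqref{id1}, $F_\gamma-F_*-F_\gamma^0$ equals
\[
(A_\gamma\eta)^\top\Delta u_\gamma+(\Delta S_*\eta)^\top(u_\gamma-u_*)-\tr(sA_\gamma\Delta G_\gamma)-\tr\big(sS_*\Delta(G_\gamma-G_*)\big),
\]
which is $O(\mathcal E_\gamma)$ by \eqref{path} and the Cauchy--Schwarz inequality. In the same way,
\[
\|u_\gamma-u_*\|_D^2=\|w_\gamma\|^2+O(\mathcal E_\gamma),\qquad(\bar u-u_*)^\top\Delta(\bar u+u_*)=O(\mathcal E).
\]
The last expression is the error made by using Euclidean norms on the left of \eqref{offset}. Moreover,
\[
\|u_*\|^2=\|v_*\|^2+2\langle S_*v_*,\Delta v_*\rangle+2\langle\Delta S_*v_*,u_*-v_*\rangle+\|u_*-v_*\|^2,
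\]
and the last two terms are $O(Z^2)$.

We next include the correction. Write
\[
\wh\zeta_\gamma-\wh\zeta_*=H_0\wh\tau\dg(H_\gamma^2-H_*^2)+H_\gamma\wh\tau\dg(H_\gamma-H_*)+(G_\gamma-G_*)D\wh\tau\dg(H_*).
\]
The first two terms have norm at most $C\eps\ell_\gamma$, so their inner products with $v_*$ are $O(Z\ell_\gamma)$. For the third, $\|D\wh\tau\dg(H_*)\|\le CZ$, and \eqref{id2} gives
\[
\|(G_\gamma-G_*)v_*\|\le C\big(\|A_\gamma v_*\|+\|\Delta G_*v_*\|\big)\le C(\ell_\gamma+Z).
\]
Here we used $A_\gamma v_*=S_*A_\gamma\eta-(I-S_*)A_\gamma\mu$ and $\Delta G_*=(I+\Delta G_*)\Delta S_*$. Hence $\langle v_*,\bar\zeta-\wh\zeta_*\rangle=O(\mathcal E)$. Also $|\langle v_*,\wh\zeta_*-\zeta\rangle|\le Z^2$, while $\langle\bar u-v_*,\bar\zeta\rangle$ and $\|\bar\zeta\|^2$ are $O(\mathcal E)$ by \eqref{path}. Thus $\|\wh u\|^2=\|\bar u\|^2-2\langle v_*,\zeta\rangle+O(\mathcal E)$. Combining these bounds with \eqref{offset} gives
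\begin{equation}\label{master}
\|\wh u\|^2\le\mathcal L+\sum_{i=1}^2\Big(F_i^0-\tfrac1{24}\|w_i\|^2+C\mathcal E_i\Big),\qquad
\mathcal L=\|v_*\|^2+2\langle S_*v_*,\Delta v_*\rangle-2\langle v_*,\zeta\rangle.
\end{equation}

Let $\wh u+e$ be the normalized error of $\wh\rho$. The set of states is convex and contains $\rho$, so $\|\wh u+e\|_D^2\le\|\wh u\|_D^2-\|e\|_D^2$. For small $a$ this gives
\[
\|\wh u+e\|^2-\|\wh u\|^2\le-\tfrac12\|e\|^2+2e^\top\Delta\wh u\le2\|\Delta\wh u\|^2\le C\mathcal E .
\]
So \eqref{master} also holds for the loss of $\wh\rho$.

Now use $\mathcal E_\gamma\le2a\ell_\gamma^2+(1+a^{-1})Z^2$ and Lemma \ref{lchain}, and fix $a$ as a sufficiently small absolute constant. Each summand in \eqref{master} is then at most
\[
C\Xi(1+\delta_i)^{3/2}-\delta_i^2/96+CZ^2\le C(1+\Xi^4+Z^2).
\]
By \eqref{Z}, the conditional risks of $\wh\alpha$ and $\wh\rho$ are at most $\E'\mathcal L+C(1+\eps^2R^\star)$.

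\paragraph{Step 4: The cancellation.}
Drop the subscript $*$. Since $\E'\eta_m^2=1+O(\eps^2)$ and $\|\E'\eta\|\le\eps^2$,
\[
\E'\|v\|^2\le R^\star+C\eps^2(1+R^\star),\qquad
\E'\langle v,\zeta\rangle=-\langle\beta,\zeta\rangle+O\big(\eps^2(1+R^\star)\big).
\]
Write $v_m=S_{mm}\eta_m+v_m'$ and $(Sv)_m=(S^2)_{mm}\eta_m+v_m''$. The pair $(v_m',v_m'')$ is independent of the data of outcome $m$, so
\begin{align*}
\E'[\Delta_mv_m(Sv)_m]={}&\E'\Delta_m\,\E'[v_m'v_m'']+\E'[\Delta_m\eta_m^2]\,S_{mm}(S^2)_{mm}\\
&+\E'[\Delta_m\eta_m]\big((S^2)_{mm}\E'v_m'+S_{mm}\E'v_m''\big).
\end{align*}
We have $\sum_m\E'(v_m'^2+v_m''^2)\le CR^\star$. The vectors $(\E'v_m')_m$ and $(\E'v_m'')_m$ are within $2\eps^2$ of $-\beta$ and $-S\beta$. Sum over $m$ and apply Lemma \ref{lmom}(ii). Up to an error $O(\eps^2(1+R^\star))$, the mean $\E'\langle Sv,\Delta v\rangle$ equals
\[
-\sum_m\tau_m\big((S^2)_{mm}\beta_m+S_{mm}(S\beta)_m\big)=-\langle\beta,\zeta\rangle,
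\]
where we used $S_0\beta=\beta$. The two occurrences of $\langle\beta,\zeta\rangle$ in $\E'\mathcal L$ cancel. Therefore $\E'\mathcal L\le R^\star+C\eps^2(1+R^\star)$.

\paragraph{Step 5: The complement of $\Omega$.}
Let $\kappa\ge M$ be as in Lemma \ref{lmom}(iii). For all data we have $\|G_\gamma\|\le\kappa$, $\|H_\gamma\|\le\kappa^2$, $\|D^{-1/2}\eta\|\le\kappa^2$ and $0\le\tr(sG_\gamma)\le\kappa^3$. So \eqref{offset} gives
\[
\|\bar u\|_D^2-2\kappa^2\|\bar u\|_D\le\|u_*\|_D^2+2\kappa^2\|u_*\|_D+2\kappa^3,
\]
and hence $\|\bar u\|_D\le\|u_*\|_D+C\kappa^2$. As $R^\star\le M$, we have $\|v_*\|\le2\kappa^2$, and $\|u_*\|\le C\kappa^4$ by \eqref{id1}. Also $\|\wh\zeta_\gamma\|\le2\kappa^7$, and projection does not increase the $D$-norm of the error. Thus, for all data,
\begin{equation}\label{crude}
\text{the losses of $\wh\alpha$ and $\wh\rho$ are at most }C\kappa^{16}.
\end{equation}
The contribution of $\Omega^c$ to either risk is at most $CM^{16}(2Me^{-ca^2\lambda})^{1/2}$, which is at most one for large $C_0$. Together with Steps 3 and 4, this proves the theorem. \hfill$\square$

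\subsection{Proof of Theorem \ref{t2}}
The expansion of the criterion follows \cite{mu}. In this proof, constants may depend on the POVM and the state. Let $y$ lie in a compact neighborhood $\mathcal U\subset(0,1)^M$ of $p$ on which $\wh\alpha_0(y)\neq0$. Write $\Sigma=\Sigma(y)$ and $P_\gamma=(\Sigma+\gamma I/n)^{-1}$. Since $|N_m-ny_m|\le1$, we have $\Sigma':=K^\top\wh VK/n=\Sigma+O(1/n)$. Also $\wh\alpha_\gamma-\wh\alpha_0=-\gamma P_\gamma\wh\alpha_0/n$. Orthogonality of the least squares residual gives
\[
n\big(\mathscr C(\gamma)-\mathscr C(0)\big)=Q(\gamma)-2\gamma\tr(P_\gamma\Sigma^{-1}\Sigma'),\qquad
Q(\gamma)=n\|K(\wh\alpha_\gamma-\wh\alpha_0)\|_{\wh W}^2=\|\gamma P_\gamma\wh\alpha_0\|_\Sigma^2.
\]
Put $\varphi=\gamma/(1+\gamma/n)\in[0,n]$. Then $c\varphi^2\le Q(\gamma)\le C\varphi^2$, and the trace term is $O(\varphi)$. Comparison with $\gamma=0$ shows that $\wh\gamma_1=O(1)$ for large $n$. The second criterion, normalized in the same way, is nonpositive at zero and is at least $Q(\gamma)/2-C\varphi-Q(\wh\gamma_1)/2$. So $\wh\gamma_2=O(1)$ as well.

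Let $h=\wh\alpha_0^\top\Sigma^{-1}\wh\alpha_0\ge c$. On bounded intervals the normalized criteria have derivatives
\[
2h(\gamma-g(y))+O(1/n),\qquad2h(\gamma-g(y))-\tfrac12h(\gamma-\wh\gamma_1)+O(1/n).
\]
The first is negative at zero, so it vanishes at $\wh\gamma_1$, and $\wh\gamma_1=g(y)+O(1/n)$. The second then equals $\frac32h(\gamma-g(y))+O(1/n)$, so also $\wh\gamma_2=g(y)+O(1/n)$. Since $y=\wh p+O(1/n)$, the strong law and the delta method give the two limits.

For the risk, note that $n\mathbf b_\gamma$ is a smooth function of $(y,\gamma/n)$. With $e=y-p$, Taylor's formula on $\mathcal U$ gives
\[
\wh\alpha-\alpha=(K^\top WK)^{-1}K^\top We+\mathbf q(e)+\mathbf b/n+O(\|e\|^3+\|e\|/n+n^{-2})
\]
for a fixed quadratic map $\mathbf q$ and a fixed vector $\mathbf b$. We have $\E e=O(1/n)$, $\E ee^\top=W^{-1}+O(n^{-2})$ and $\E\|e\|^j=O(n^{-j/2})$, and the third moments of $e$ are $O(n^{-2})$. The event $y\notin\mathcal U$ has exponentially small probability and is negligible by \eqref{crude}. Hence $R(\wh\alpha)=k+O(1/n)$. Finally, \eqref{orisk} gives $n(R(\wh\alpha^{\rm RWLS}_\gamma)-k)\ge c\varphi^2-C\varphi$, so $k-C/n\le R^\star\le k$. \hfill$\square$

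\subsection{Proof of Theorem \ref{t3}}
Take $r$ qubits, and let $\mathsf Z_j$ be the Pauli matrix $\sigma_z$ on qubit $j$. Put $\Lambda=300\lambda_0$ and $\pi=\Lambda/(2n)$, with $n$ large. Use the POVM with elements $\pi(\mathsf I\pm\mathsf Z_j)$ and $(1-2r\pi)\mathsf I$, and the states
\[
\rho_x=\bigotimes_{j=1}^r\frac{\mathsf I+x_j\sigma_z}2,\qquad x_j^2\le\frac34.
\]
For large $n$ these states satisfy $\lambda\ge\lambda_0$ and $R^\star\le k=r$. An estimate of $\alpha=x/\sqrt d$ corresponds to an estimate $\widetilde x$, with risk $\sum_j\mathcal I(x_j)\E(\widetilde x_j-x_j)^2$. Here
\[
\mathcal I(t)=\frac\Lambda2\sum_\pm\frac1{(1\pm t)(1-\pi(1\pm t))}\ge\Lambda
\]
is also the Fisher information for $x_j$ at $t$. It converges uniformly to $\Lambda/(1-t^2)$ as $n\to\infty$. With $\mathcal I_j=\mathcal I(x_j)$ and any $g=\gamma/d\ge0$,
\begin{equation}\label{orup}
R^\star\le\sum_j\frac{\mathcal I_j^2+g^2x_j^2\mathcal I_j}{(\mathcal I_j+g)^2}
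\le\sum_j\Big(1-\frac{2g-g^2x_j^2}{\mathcal I_j}+\frac{3g^2}{\Lambda^2}\Big).
\end{equation}

We use a weighted van Trees argument; see \cite{gl}. Draw the $x_j$ independently from the density $f(t)\propto(3/4-t^2)_+^2$, and include this prior in $\E$. Let $Y_j$ be the derivative in $x_j$ of the logarithm of the joint density of $x$ and the data, and let $\psi_j=(f'/f)(x_j)$. Integration by parts gives $\E[(\widetilde x_j-x_j)Y_j]=1$. Also $\E[Y_j^2/\mathcal I_j]=1+\E[\psi_j^2/\mathcal I_j]$. By the Cauchy--Schwarz inequality,
\[
\E[\mathcal I_j(\widetilde x_j-x_j)^2]\ge\big(1+\E[\psi_j^2/\mathcal I_j]\big)^{-1}\ge1-\E[\psi_j^2/\mathcal I_j].
\]
Direct integration gives
\[
\E(1-x_j^2)=\tfrac{25}{28},\qquad\E[x_j^2(1-x_j^2)]=\tfrac9{112},\qquad\E[\psi_j^2(1-x_j^2)]=\tfrac{22}3.
\]
Take $g=10$ in \eqref{orup}. For large $n$, the average regret of every estimate is at least
\[
\frac r\Lambda\Big(\frac{500}{28}-\frac{900}{112}-\frac{22}3-\frac{300}\Lambda-o(1)\Big)\ge\frac r{300\lambda_0}.
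\]

For the constant term, use the same construction with one qubit, and compare $x=0$ with $x=t:=\Lambda^{-1/2}$. The oracle risks are $0$ and $\mathcal I(t)t^2/(1+\mathcal I(t)t^2)\le0.51$. Under $x=0$, the likelihood ratio has second moment $(1+\pi t^2/(1-\pi))^{2n}\le3$. If the regret at zero is at most $1/75$, then $\E_0(\widetilde x/t)^2\le1/75$, and so $|\E_t\widetilde x/t|\le1/5$. The regret at $t$ is then at least $0.64-0.51>1/75$.

The better of the two constructions gives regret at least $\max\{1/75,r/(300\lambda_0)\}$, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}
\paragraph{Part (i).}
For $f\in\mathbb R^M$ put $\bar f=n(f,\mathbf 1-f)\in\mathbb R^{2M}$. Extend $\Hel$ to a metric on $\mathbb R^M$ by replacing $\sqrt x$ with $\operatorname{sgn}(x)\sqrt{|x|}$. Checking equal and opposite signs separately gives, with $0/0=0$,
\begin{equation}\label{hel}
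\frac12\sum_i\frac{(\bar f_i-\bar g_i)^2}{|\bar f_i|+|\bar g_i|}\le\Hel(f,g)^2\le2\sum_i\frac{(\bar f_i-\bar g_i)^2}{|\bar f_i|+|\bar g_i|}.
\end{equation}
In particular $\Hel(f,p)^2\le2\|f-p\|_W^2$. Let $[f]$ be $f$ clipped to $[0,1]^M$. By coordinatewise monotonicity, both $\Hel([f],p)$ and $\Hel(f,[f])$ are at most $\Hel(f,p)$.

For nonempty $J\subset\{1,\dots,M\}$ define
\[
V_J=\{p^0+KK^\top\omega:\operatorname{supp}\omega\subset J\},\qquad t_J^2=C_1|J|\log(eM/|J|),
\]
where $C_1\ge16$ is chosen below. Take a maximal subset of the bounded set $\{f\in V_J:\Hel(f,[f])\le t_J\}$ with mutual distances greater than $t_J$. Each of its points $f$ gives a \emph{candidate} $g=[f]$, carrying the label $t_g=t_J$. For $x\ge1$, the candidates from $J$ within $xt_J$ of $p$ come from a set of diameter at most $2(x+1)t_J$. By Lemma \ref{lpack} there are at most $(Cx^2)^{|J|}$ of them.

Take $J$ from Lemma \ref{lsparse}, enlarged if necessary so that $r\le|J|\le32r$. Some $f\in V_J$ has $\Hel(f,p)^2\le16r\le t_J^2$. So there is a candidate $g_*$ with label $t_*=t_J$ such that
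\[
\Hel(g_*,p)\le2t_*,\qquad t_*^2\le32C_1r\log(eM/r).
\]

Let $\bar N=(N,n\mathbf 1-N)$. For candidates $f,g$ define
\[
\mathscr T(f,g)=\sum_i\psi_i\Big(\bar N_i-\frac{\bar f_i+\bar g_i}2\Big),\qquad\psi_i=\frac{\bar g_i-\bar f_i}{\bar g_i+\bar f_i}.
\]
Say that $g$ beats $f$ if $\mathscr T(f,g)\ge t_g^2-t_f^2$. By antisymmetry, one of any two candidates beats the other. Let $\wh g$ minimize $\mathcal D(f)=\max\{\Hel(f,g):g\text{ beats }f\}$. Then $\Hel(\wh g,g_*)\le\mathcal D(g_*)$.

Put $\chi^2=\sum_i\psi_i^2(\bar f_i+\bar g_i)$, which lies between $\Hel(f,g)^2$ and $2\Hel(f,g)^2$. Write $\bar p_i-\bar f_i=2\bar f_i^{1/2}e_i+e_i^2$ with $e_i=\bar p_i^{1/2}-\bar f_i^{1/2}$. Then
\[
\E\mathscr T(f,g)\le-\tfrac12\chi^2+2\chi\Hel(f,p)+\Hel(f,p)^2,\qquad
\operatorname{Var}\mathscr T(f,g)\le\sum_i\psi_i^2\bar p_i\le2\chi^2+2\Hel(f,p)^2.
\]
Suppose that $h_g:=\Hel(g,p)\ge C_2t_*$, with $C_2$ a large absolute constant. Then $\mathscr T(g_*,g)$ has mean at most $-h_g^2/4-t_*^2$ and variance at most $Ch_g^2$. It is a constant plus a sum of independent variables bounded by one. Bernstein's inequality gives
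\[
\Prob(g\text{ beats }g_*)\le e^{-2c(h_g^2+t_g^2)},
\]
with $c$ independent of $C_1$. For a large enough absolute $C_1$,
\[
\sum_ge^{-c(h_g^2+t_g^2)}\le\sum_J\sum_{x=1}^\infty(Cx^2)^{|J|}e^{-ct_J^2(1+(x-1)^2)}
\le\sum_{j=1}^M\binom Mj\Big(\frac{eM}j\Big)^{-2j}\le1.
\]
So for $t\ge C_2t_*$, the probability that some $g$ with $h_g\ge t$ beats $g_*$ is at most $e^{-ct^2}$. Integration gives $\E\mathcal D(g_*)^2\le Ct_*^2$, and hence $\E\Hel(\wh g,p)^2\le Ct_*^2$. Return a state whose probability vector is closest to $\wh g$ in $\Hel$. This at most doubles the distance to $p$.

\paragraph{Part (ii).}
Measure in the computational basis of $\mathbb C^M$, and divide the outcomes into $r$ blocks of size $B$. Let $J$ contain one uniformly chosen outcome from each block, independently, and let $\Pi_J$ be the corresponding projector. Put
\[
\pi=\frac1{M-r}\le\frac12,\qquad n=\Big\lceil\frac{\log(B-1)}{2\pi}\Big\rceil,\qquad
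\rho=(1-\nu)\pi(\mathsf I-\Pi_J)+\nu\,\mathsf I/M,
\]
and let $\nu\downarrow0$. The rows outside $J$ make a bounded contribution to $X^\top X$, so all but $r$ of its eigenvalues stay bounded. Hence $\|S_\gamma\|_F^2\le r+1/2$ for some fixed finite $\gamma$. Also $\alpha=K^\top\omega$ with $\omega=-(1-\nu)\pi\mathbf 1_J$. Therefore $\beta_\gamma=\gamma S_\gamma W^{-1/2}\omega\to0$, and $R^\star\le r+1$ for all small $\nu>0$.

The sample space is finite, and the loss is continuous on a compact set. So the Bayes risk is continuous in $\nu$, and it suffices to bound it at $\nu=0$. An outcome outside $J$ has count zero with probability $(1-\pi)^n\ge e^{-2n\pi}\ge1/(e(B-1))$. Thus a given block has at least two zero counts with probability at least $1-e^{-1/e}>0.3$. Given the data, the element of $J$ in that block is uniform over its zero counts. Two different choices are at squared distance at least $2n\pi$ within the block. When there are at least two, the posterior expected loss in the block is therefore at least $n\pi/4$. The Bayes risk is at least $0.3\,r\log(B-1)/8>r\log(B)/60$. \hfill$\square$

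\section*{Appendix B}
The lemmas below use the notation of Appendix A.

\begin{lem}\label{lmom}
Let $a>0$ be sufficiently small, and let $\lambda\ge C_0\log(eM)$ with $C_0$ large in terms of $a$. Then $\eps\le a$, and the following hold with constants independent of $a$.

(i) On $\Omega$, $|\Delta_m|\le\min\{4a,4\eps|\xi_m|\}$, $|\eta_m|\le2|\xi_m|$ and $1/2\le s_m\le2$.

(ii) $\E'\xi_m^8\le C$ and $\sum_m\big(|\E'\eta_m|+|\E'(\eta_m^2-s_m)|\big)\le\eps^2$. Moreover,
\[
|\E'\eta_m^2-1|+|\E'\Delta_m|+|\E'[\Delta_m\eta_m]-\tau_m|+|\E'[\Delta_m\eta_m^2]|\le C\eps^2.
\]

(iii) $\Prob(\Omega^c)\le2Me^{-ca^2\lambda}$. The variable $\kappa=M+\max_m(D_m+D_m^{-1}+s_m+|\eta_m|)$ satisfies $\E\kappa^j\le C(j)M^j$ for each integer $j\ge1$.
\end{lem}

\noindent\textbf{Proof.} Drop the index $m$ except on $\lambda_m$. The variable $\xi-\tau$ is a sum of independent centered variables bounded by $\lambda_m^{-1/2}$, with total variance $1-2/n$. So $\E\xi=\tau$, $\E\xi^2=1+O(\eps^2)$ and $\E\xi^3=O(\eps)$. By Bernstein's inequality, every fixed moment of $\xi$ is bounded and $\Prob(|\xi|>a\sqrt{\lambda_m})\le2e^{-ca^2\lambda}$.

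We have $D^{-1}=1+x$ with $x=\tau\xi-\xi^2/n$. On $\Omega$, $|x|\le2|\xi|/\sqrt{\lambda_m}\le2a$. Since $\Delta=x/(1+x)$ and $\eta=\xi-\Delta\xi$, this gives the first two bounds in (i), together with
\begin{equation}\label{tay}
|\Delta-\tau\xi|\le C\eps^2\xi^2,\qquad|\eta-\xi|\le C\eps\xi^2.\tag{B.1}
\end{equation}
On $\Omega$ we also have $|y-p|\le apq$, and always $|N-ny|\le1$. Hence $s=1+O(a)$, which completes (i).

Let $N'=ny-1$, a binomial variable with $n-2$ trials. The binomial formula gives $\E\prod_{i=1}^j(N'+i)^{-1}\le((n-1)p)^{-j}$. So $p/y$ has bounded moments, and likewise $q/(1-y)$. For all data,
\[
D\le\frac py+\frac q{1-y},\qquad D^{-1}\le1+|\xi|,\qquad s\le4D,\qquad\eta=D\xi.
\]
The third bound uses $ny\le3(N-1)$ for $N\ge2$, and its counterpart for failures. All these variables therefore have bounded moments, and (iii) follows.

By the Cauchy--Schwarz inequality, conditioning on $\Omega$ changes the means of $\eta$, $\eta^2-s$ and $\xi^j$, $j\le8$, by at most $Ce^{-ca^2\lambda}$. Proposition \ref{p1} and a large $C_0$ now give the first assertions of (ii). The last follows from \eqref{tay} and the moments of $\xi$. \hfill$\square$

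\medskip
The next lemma uses the monotonicity of ordered smoothers, as in \cite{kneip,by}.

\begin{lem}\label{lchain}
Under the assumptions of Lemma \ref{lmom}, there is a variable $\Xi\ge0$ with $\E'\Xi^4\le C$ such that, on $\Omega$ and for all $\gamma\in[0,\infty]$,
\[
\max\big\{|F_\gamma^0|,\ \ \tfrac12\delta_\gamma^2-\|w_\gamma\|^2,\ \ \ell_\gamma^2-6\delta_\gamma^2\big\}\le\Xi(1+\delta_\gamma)^{3/2}.
\]
\end{lem}

\noindent\textbf{Proof.} For symmetric $B$ put $\|B\|_\mu^2=\|B\|_F^2+\|B\mu\|^2$ and
\[
\Phi_1(B)=\sum_mB_{mm}(\eta_m^2-s_m)+\sum_{m\ne l}B_{ml}\eta_m\eta_l,\qquad\Phi_2(B)=\eta^\top B\mu.
\]
Under $\E'$, both have $L^4$ norm at most $C\|B\|_\mu$. Indeed, the mean vectors of $(\eta_m)$ and $(\eta_m^2-s_m)$ have norm at most one. After centering, the bound follows by expanding fourth powers and using independence and the bounded eighth moments.

The matrices $A_\gamma$ have a common eigenbasis. Their eigenvalues lie in $[-1,1]$, are continuous and monotone in $\gamma$, and vanish at $\gamma_R$. Since $(x-x')^2\le|x^2-x'^2|$ when $xx'\ge0$, any $\gamma,\gamma'$ on the same side of $\gamma_R$ satisfy
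\[
\|A_\gamma-A_{\gamma'}\|_\mu^2\le|\delta_\gamma^2-\delta_{\gamma'}^2|,\qquad
\|A_\gamma^2-A_{\gamma'}^2\|_\mu\le2\|A_\gamma-A_{\gamma'}\|_\mu.
\]
On one side of $\gamma_R$, let $Y(t)$ be any of the four processes $\Phi_i(A_\gamma^j)$, $i,j\in\{1,2\}$, indexed by $t=\delta_\gamma^2$. It is continuous, vanishes at zero, and satisfies $\|Y(t)-Y(t')\|_{L^4}\le C|t-t'|^{1/2}$. Dyadic chaining gives
\[
\Big\|\sup_{t\le t_0}|Y(t)|\Big\|_{L^4}\le C\sum_{l\ge0}2^{l/4}(2^{-l}t_0)^{1/2}\le C\sqrt{t_0}.
\]
Splitting the range of $\delta_\gamma$ dyadically, we get $\E'\sup_\gamma Y^4/(1+\delta_\gamma)^6\le C\sum_{l\ge0}2^{4l-6l}\le C$.

It remains to note that $F_\gamma^0=\Phi_1(A_\gamma)+\Phi_2(A_\gamma)$,
\[
\|A_\gamma\eta\|^2=\tr(sA_\gamma^2)+\Phi_1(A_\gamma^2),\qquad
\|w_\gamma\|^2=\|A_\gamma\eta\|^2+2\Phi_2(A_\gamma^2)+\|A_\gamma\mu\|^2,
\]
and $1/2\le s_m\le2$. \hfill$\square$

\begin{lem}\label{lsparse}
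If $R^\star\le r$ for an integer $r\ge1$, there is a vector $\omega$ supported on a set $J$ with $|J|\le32r$ such that $\|KK^\top\omega-K\alpha\|_W^2\le8r$.
\end{lem}

\noindent\textbf{Proof.} Let $L=XX^\top$. Its $m$th column $L_m$ is a positive multiple of the $m$th column of $W^{1/2}KK^\top$. Let $P_J$ project onto the orthogonal complement of $\{L_m:m\in J\}$. We must find $J$ with $\|P_J\mu\|^2\le8r$.

By continuity, some $\gamma\in(0,\infty)$ has $\|\beta_\gamma\|^2+\|S_\gamma\|_F^2\le2r$. Since $S_\gamma=L(L+\gamma I)^{-1}$, the number $h$ of eigenvalues of $L$ that are at least $\gamma$ is at most $8r$. The squares of the others sum to at most $8r\gamma^2$.

Guruswami and Sinop \cite[Theorem 1.1]{gs} prove that, for $j\ge h\ge1$, any real matrix has at most $j$ columns such that projection onto their span has squared Frobenius error at most $(j+1)/(j+1-h)$ times that of the best rank-$h$ approximation. Take $j=2h$, or the empty set if $h=0$. This gives $J_0$ with $|J_0|\le16r$ and
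\[
\|P_JL\|_F^2\le16r\gamma^2\qquad\text{for all }J\supset J_0.
\]

We now add columns by the orthogonal greedy algorithm; compare \cite{bcdd}. Let $e=P_J\mu$, and suppose $\|e\|^2>8r$, so that $\|\beta_\gamma\|\le\|e\|/2$. The identity $\mu=\beta_\gamma+L\beta_\gamma/\gamma$ gives
\[
\|e\|^2=e^\top\mu\le\tfrac12\|e\|^2+\sqrt{2r}\,\|Le\|/\gamma.
\]
Adding a column with $P_JL_m\ne0$ lowers $\|e\|^2$ by $(e^\top L_m)^2/\|P_JL_m\|^2$. The best column therefore lowers it by at least
\[
\frac{\|Le\|^2}{\|P_JL\|_F^2}\ge\frac{\|e\|^4}{128r^2}.
\]
So $\|e\|^{-2}$ grows by at least $1/(128r^2)$ at each step. After at most $16r$ steps, $\|e\|^2\le8r$. \hfill$\square$

\medskip
The last lemma is a signed version of the local Hellinger entropy bound for mixtures due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite[Section 3]{compton}, which is also proved by comparing volumes.

\begin{lem}\label{lpack}
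Let $t>0$ and $x\ge1$. A subset of an affine subspace of $\mathbb R^M$ of dimension at most $j$, whose mutual $\Hel$-distances lie in $(t,xt]$, has at most $(Cx^2)^j$ points.
\end{lem}

\noindent\textbf{Proof.} Fix a point $f^0$ of the set and put $b_i=|\bar f_i^0|$. The function $\Psi(h)=\sum_ih_i^2/(b_i+|h_i|)$ is even and convex. Let $\mathcal B=\{\Psi\le4x^2t^2\}$, taken in the linear space of the differences $\bar f-\bar f^0$ with $f$ in the affine subspace. This is a symmetric convex body. By \eqref{hel}, it contains $\bar f-\bar f^0$ for every $f$ in the set.

Suppose two points satisfy $\bar f-\bar g=\nu h$, with $h\in\mathcal B$ and $0<\nu\le1$. By \eqref{hel},
\[
\Hel(f,g)^2\le4\sum_i\frac{\nu^2h_i^2}{|\bar g_i|+\nu|h_i|}.
\]
The indices with $|\bar g_i|\ge b_i/2$ contribute at most $8\nu\Psi(h)$. Over the other indices, $\sum b_i\le C\Hel(g,f^0)^2\le Cx^2t^2$. Since $|h_i|\le b_i+2h_i^2/(b_i+|h_i|)$, they contribute at most $4\nu\sum|h_i|\le C\nu x^2t^2$. Thus $\Hel(f,g)^2\le C\nu x^2t^2$.

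For $\nu=1/(Cx^2)$, the sets $\bar f-\bar f^0+(\nu/2)\mathcal B$ are therefore disjoint. They lie in $(1+\nu/2)\mathcal B$, so there are at most $(1+2/\nu)^j$ of them. \hfill$\square$

\end{document}
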